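# A Short Proof of Network-Independent Cooperative Learning under Asynchrony, Delays, and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Mojica-Nava, Yanguas-Rojas, and Uribe that robust push-sum learning rejects suboptimal hypotheses at a network-independent exponential rate. One telescoping sum shows that each agent's log-belief ratio stays within a constant of the network average of the accumulated log-likelihood ratios. The strong law of large numbers then gives the exact rate. The proof needs no virtual buffer nodes, no convergence theorem for matrix products, and no uniform lower bound on the push-sum weights. As in the original analysis, observations made while an agent sleeps are counted. If they are discarded, as in the printed pseudocode, the stated bound is false. For that case we give a counterexample and the correct asymptotics.

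## I. Introduction

In non-Bayesian social learning, agents combine private observations with their neighbors' beliefs to select a hypothesis [2], [3]. On a directed network, plain averaging favors well-placed agents. Nedić, Olshevsky, and Uribe [5] removed this bias using the push-sum protocol [4]. Mojica-Nava, Yanguas-Rojas, and Uribe [1] extended that rule to networks with sleeping agents, delays, and lost messages, using the running sums of [6] in the asynchronous form developed in [7].

The proof in [1] adds a chain of virtual nodes to every link, identifies the log-beliefs with a linear system on the enlarged graph, and invokes the convergence analysis of [7]. The closest alternatives are the tracking bounds for asynchronous perturbed push-sum in [9], [10], which also use enlarged graphs. Like their synchronous predecessors [5], [8], these analyses rest on two estimates: products of the mixing matrices approach rank one geometrically, and the weights by which the agents divide stay away from zero. Lin and Liu [11] give another treatment of synchronous push-sum, through absolute probability sequences.

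Here both estimates are avoided. We bound the error in an agent's numerator by a constant times *that agent's own weight*, so the weight cancels on division.

*This paper makes two contributions:*

- We prove the main theorem of [1], with the exact value of the limit. The only outside result used is the strong law of large numbers.
- We resolve a discrepancy in [1], whose model and analysis count every observation while its pseudocode skips those made during sleep. The theorem holds for the first dynamics and fails for the second. The same estimate determines the behavior of both.

Several ingredients are borrowed. The logarithmic change of variables comes from [5], [1]. The coefficients $h$ below are the contributions of [4], read backward in time as in [8]. Comparing a maximum with a minimum along a path is the classical argument for agreement with delays [12, Sec. 7.3]. The step we have not seen elsewhere is to extend $h$ to negative times and telescope its running minimum, which produces the cancellation.

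Section II states the model and results, and Section III proves them. Section IV contains the counterexample, and Section V concludes.

**Notation:** Agents are $i,j\in V=\{1,\dots,n\}$, and times are $k,s$. A variable with argument $k$ has the value held at the start of iteration $k$. The in- and out-neighbors of $i$ form the sets $\mathcal N_i^-$ and $\mathcal N_i^+$, and $d_i=1+|\mathcal N_i^+|\le n$.

## II. Cooperative Learning: Setting and Results

### A. Problem Statement

Agent $i$ observes an i.i.d. sequence $X_1^i,X_2^i,\dots$ with unknown law $P^i$ on a finite alphabet. It has a candidate law $P^i_\theta$ for each $\theta$ in a common finite set $\Theta$. The agents seek the set $\Theta^*$ of minimizers of

$$
F(\theta)=\sum_{i\in V}D_{KL}(P^i\,\|\,P^i_\theta). \tag{1}
$$

There may be several minimizers, and $P^i$ need not be one of the candidates. Agent $i$ maintains a probability vector $(\mu_i^\theta)_{\theta\in\Theta}$, called its belief.

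### B. Network Model

Messages travel along the links of a directed graph $\mathcal G=(V,E)$. The assumptions are those of [1].

**Assumption 1.**

- (a) $\mathcal G$ is strongly connected and has no self-loops.
- (b) A message that is not lost is available to its recipient at most $L_{del}$ iterations after it is sent.
- (c) Each agent is awake at least once in any $L_u$ consecutive iterations.
- (d) No link loses more than $L_f$ consecutive messages.

The further requirement in [1] that messages arrive in order will not be needed.

**Assumption 2.** All the probabilities $P^i_\theta(\cdot)$ are at least some $\beta>0$.

### C. Learning Algorithm and Main Result

**Algorithm 1** (from [1]). Initially $y_i=1$, $\mu_i$ is uniform, $\phi_i^y=0$, and $\phi_i^\theta=1$ for all $\theta$. Write $\phi_i=(\phi_i^y,(\phi_i^\theta)_\theta)$. For $j\in\mathcal N_i^-$, initially $\rho_{ij}=\rho^*_{ij}=\phi_j$ and $\kappa_{ij}=0$. In iteration $k=0,1,\dots$, each awake agent $i$ does the following.

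1. Set $\phi_i^y\leftarrow\phi_i^y+y_i/d_i$ and $\phi_i^\theta\leftarrow\phi_i^\theta\,(\mu_i^\theta)^{y_i/d_i}$. Broadcast $\phi_i$ with time stamp $k$.
2. *Accept* each message $\phi_j$ in the inbox whose stamp $\kappa$ exceeds $\kappa_{ij}$, by setting $\rho^*_{ij}\leftarrow\phi_j$ and $\kappa_{ij}\leftarrow\kappa$.
3. With $Z_i$ a normalizing constant, compute
$$
\hat y_i=\frac{y_i}{d_i}+\sum_{j\in\mathcal N_i^-}(\rho^{*y}_{ij}-\rho^y_{ij}),\qquad
\mu_i^\theta\leftarrow\frac1{Z_i}\Bigg((\mu_i^\theta)^{y_i/d_i}\,P^i_\theta(X^i_{k+1})\prod_{j\in\mathcal N_i^-}\frac{\rho^{*\theta}_{ij}}{\rho^\theta_{ij}}\Bigg)^{1/\hat y_i}.
$$
Then set $y_i\leftarrow\hat y_i$ and $\rho_{ij}\leftarrow\rho^*_{ij}$.

By induction, the sums $\phi_j^y$ never decrease, and all weights and beliefs remain positive.

There are two ways to treat the observation $X^i_{k+1}$ when $i$ sleeps in iteration $k$.

- **Counted.** The agent does not communicate, but $\mu_i^\theta$ is multiplied by $P^i_\theta(X^i_{k+1})^{1/y_i}$ and renormalized. This is the process analyzed in [1, Lemma 1, Eqs. (5) and (8)], where every agent's log-likelihood ratio enters at every iteration.
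- **Discarded.** The agent does nothing. This is the literal reading of the pseudocode in [1], and the one described in its experiments.

The two agree when no agent sleeps. The inequality in the next statement is Theorem 1 of [1].

**Theorem 1 (Main Result).** *Suppose that Assumptions 1 and 2 hold and that all observations are counted. Then almost surely, for all $i\in V$, $\theta_v\notin\Theta^*$, and $\theta_w\in\Theta^*$,*

$$
\lim_{k\to\infty}\frac1k\log\frac{\mu_i^{\theta_v}(k)}{\mu_i^{\theta_w}(k)}
=-\frac{F(\theta_v)-F(\theta_w)}{n}
\le-\frac1n\min_{\theta\notin\Theta^*}\big(F(\theta)-F(\theta_w)\big). \tag{2}
$$

For the other convention, let $f_j(k)$ be the fraction of the first $k$ iterations in which $j$ is awake, and put

$$
\Delta_j=D_{KL}(P^j\|P^j_{\theta_v})-D_{KL}(P^j\|P^j_{\theta_w}).
$$

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, that observations made during sleep are discarded, and that the wake-up times are independent of the observations. Then almost surely, for all $i,\theta_v,\theta_w$,*

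$$
\frac1k\log\frac{\mu_i^{\theta_v}(k)}{\mu_i^{\theta_w}(k)}=-\frac1n\sum_{j\in V}f_j(k)\,\Delta_j+o(1). \tag{3}
$$

## III. Convergence Analysis

Fix $\theta_v,\theta_w$ and one run of the algorithm. Subsections A and B are deterministic and apply under either convention.

### A. Linear Form of the Learning Rule

Call $q=(j,s)\in V\times\mathbb Z$ a *point*, with time $t(q)=s$. For $s\ge0$ put

$$
y(j,s)=y_j(s),\qquad x(j,s)=y_j(s)\log\frac{\mu_j^{\theta_v}(s)}{\mu_j^{\theta_w}(s)}.
$$

Thus $y=1$ and $x=0$ at time $0$. For $s\ge1$, the *input* $\ell(j,s)$ is $\log\big(P^j_{\theta_v}(X^j_s)/P^j_{\theta_w}(X^j_s)\big)$, or $0$ if that observation is discarded.

An awake agent splits $(x,y)$ into equal shares, one for itself and one for each out-neighbor. We draw an arc to the point where each share is credited:

- For $s\ge0$, draw a *waiting arc* from $(j,s)$ to $(j,s+1)$.
- If $j$ is awake in iteration $s$, also draw, for each $i\in\mathcal N_j^+$, an arc from $(j,s)$ to $(i,r+1)$. Here $r$ is the first iteration in which $i$ accepts from $j$ a stamp that is at least $s$.

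For $s<0$, draw arcs from $(j,s)$ to all $n$ points of time $s+1$. The number $\deg q$ of arcs leaving any point $q$ is between $1$ and $n$. Set

$$
L=(L_f+2)L_u+L_{del},\qquad R=(n+1)L.
$$

**Lemma 1.** *Each arc advances time by at least $1$ and at most $L$. There is a path from $q$ to $p$ whenever $t(p)-t(q)>(n-1)L$. For $t(p)\ge1$,*

$$
x(p)=\ell(p)+\sum_{q\to p}\frac{x(q)}{\deg q},\qquad y(p)=\sum_{q\to p}\frac{y(q)}{\deg q}. \tag{4}
$$

*Proof.* Fix a link $(j,i)$ and $s\ge0$. Agent $j$ broadcasts at least $L_f+1$ times in iterations $s+1,\dots,s+(L_f+1)L_u$. One of these messages gets through, and it is read at most $L_{del}+L_u-1$ iterations after being sent. So by iteration $s+L-1$, agent $i$ has accepted from $j$ a stamp larger than $s$.

This shows that the arcs are well defined and have the stated lengths. It also gives a path from $(j,s)$ to $(i,s+L)$: wait until $j$ is first awake, take the arc to $i$, and wait again. By strong connectivity, at most $n-1$ such moves, followed by waiting, lead from $q$ to $p$. If $t(q)<0$, a single arc reaches the agent of $p$, and we wait there.

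For (4), note that Step 1 adds the share $(x(j,s),y(j,s))/d_j$ to the pair $\big(\log(\phi_j^{\theta_v}/\phi_j^{\theta_w}),\,\phi_j^y\big)$. A message therefore carries the sum of all of $j$'s shares up to its stamp. The difference between the corresponding pairs for $\rho^*_{ij}$ and $\rho_{ij}$ is the sum of the shares that an accepted message now covers for the first time. Taking log-ratios in Step 3 cancels $Z_i$. It shows that the new value of $(x,y)$ is the sum of these shares, the agent's own share, and $(\ell,0)$. A sleeping agent keeps $(x,y)$ and adds $(\ell,0)$. In both cases this is (4). ∎

### B. Tracking the Average Evidence

**Lemma 2.** *Let $k\ge1$, and suppose $|\ell(j,s)|\le B$ for all $j$ and all $1\le s\le k$. Then for every $i$,*

$$
\Bigg|\log\frac{\mu_i^{\theta_v}(k)}{\mu_i^{\theta_w}(k)}-\frac1n\sum_{s=1}^k\sum_{j\in V}\ell(j,s)\Bigg|\le BRn^R. \tag{5}
$$

*Proof.* Let $h(q)$ be the probability that a walk started at $q$, choosing an outgoing arc uniformly at each step, visits $(i,k)$. If $t(q)<k$, then $h(q)$ is the average of $h$ over the successors of $q$. Expanding (4) as a sum over paths gives

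$$
x(i,k)=\sum_{s=1}^k\sum_{j}h(j,s)\,\ell(j,s),\qquad y(i,k)=\sum_j h(j,0). \tag{6}
$$

In particular, at all negative times $h$ equals $c:=y(i,k)/n>0$.

Let $m(s)$ and $M(s)$ be the minimum and maximum of $h$ over all points of time at most $s$. Then $m$ is nonincreasing and

$$
0\le m(s)\le c\le M(s).
$$

For $s\le k$, both extremes are attained at times in $(s-L,s]$. Indeed, the value at an extremal point of time at most $s-L$ is an average over later points of time at most $s$, and these must be extremal too.

Fix $s\le k$, and choose in this way $p$ with $h(p)=M(s)$ and $q$ with $h(q)=m(s-nL)$. Then $(n-1)L<t(p)-t(q)<R$, so Lemma 1 gives a path from $q$ to $p$ with fewer than $R$ arcs. The function $g=h-m(s+L)$ is nonnegative up to time $s+L$, hence on the path and at all successors of its points. Averaging gives $g(u)\ge g(u')/n$ for each arc $u\to u'$ of the path. Therefore

$$
M(s)-m(s)\le g(p)\le n^R g(q)=n^R\big[m(s-nL)-m(s+L)\big]. \tag{7}
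$$

The two arguments of $m$ on the right differ by $R$. Summed over $s=1,\dots,k$, the brackets telescope, leaving at most $R$ positive terms, each at most $c$. Both $h(j,s)$ and $c$ lie in $[m(s),M(s)]$, so (6) yields

$$
\Big|x(i,k)-c\sum_{s=1}^k\sum_j\ell(j,s)\Big|\le nB\sum_{s=1}^k\big(M(s)-m(s)\big)\le BRn^R\cdot nc.
$$

Divide by $y(i,k)=nc$. ∎

### C. Proof of Exponential Concentration of Beliefs

*Proof of Theorem 1.* For each $j$, the inputs $\ell(j,1),\ell(j,2),\dots$ are i.i.d. with mean $-\Delta_j$ and absolute value at most $B=\log(1/\beta)$. Divide (5) by $k$ and apply the strong law of large numbers to each agent. The limit is $-\frac1n\sum_j\Delta_j=-\frac1n\big(F(\theta_v)-F(\theta_w)\big)$. The inequality in (2) holds because $\theta_v\notin\Theta^*$. ∎

*Proof of Theorem 2.* Condition on the wake-up times. Then $\sum_{s\le k}\ell(j,s)$ is the sum of the first $kf_j(k)$ terms of a bounded i.i.d. sequence with mean $-\Delta_j$. By the strong law it equals $-kf_j(k)\Delta_j+o(k)$ almost surely. Substitute this in (5). ∎

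**Remark 1.** Theorem 1 does not require an agent to compute while asleep. The agent may instead store its unused observations and put the product of their likelihoods in Step 3 when it wakes. The proofs of Lemmas 1 and 2 hold for arbitrary inputs, so (5) applies with $B=L_u\log(1/\beta)$. The total input up to any time changes by at most $nB$, so the limit is the same.

**Remark 2.** Because (5) holds for every run, the wake-ups, delays, and losses in Theorem 1 may depend on the observations. The finite alphabet and Assumption 2 can also be replaced by finiteness of the divergences in (1). The inputs are then integrable, so the strong law gives $\max_{j,\,s\le k}|\ell(j,s)|=o(k)$ almost surely, which suffices in (5).

## IV. An Example with Discarded Observations

Take two agents linked in both directions, binary observations, and $\Theta=\{\theta_1,\theta_2\}$. Let

$$
P^j_{\theta_1}(1)=\tfrac23,\quad P^j_{\theta_2}(1)=\tfrac13\quad(j=1,2),\qquad P^1(1)=\tfrac13,\quad P^2(1)=\tfrac56.
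$$

With $\theta_v=\theta_2$ and $\theta_w=\theta_1$, we have $\Delta_j=(2P^j(1)-1)\log2$. Hence $\Delta_1=-\frac13\log2$ and $\Delta_2=\frac23\log2$. Their sum is positive, so $\Theta^*=\{\theta_1\}$.

Agent 1 is always awake, and agent 2 is awake when $k\equiv0\pmod 3$. The link $(2,1)$ delivers every message. The link $(1,2)$ delivers exactly those sent when $k\equiv2\pmod3$. All delays equal $1$. Every assumption of [1] holds, including ordered arrival, with $L_u=3$, $L_f=2$, $L_{del}=1$, and $\beta=1/3$.

If all observations are counted, the limit in (2) is $-\frac16\log2$. If those made during sleep are discarded, Theorem 2 gives

$$
\lim_{k\to\infty}\frac1k\log\frac{\mu_i^{\theta_2}(k)}{\mu_i^{\theta_1}(k)}
=-\frac12\Big(-\frac13+\frac13\cdot\frac23\Big)\log2=\frac{\log2}{18}>0.
$$

Both agents then concentrate their beliefs on the suboptimal hypothesis. So (2) cannot hold in general for the literal pseudocode. Assran and Rabbat [9] found the same reweighting by update frequencies in asynchronous optimization.

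## V. Conclusions

Network independence follows from the deterministic bound (5). Topology, delays, and losses move a log-belief ratio by a bounded amount, so its growth rate depends only on which observations are used. Counting all of them gives the theorem of [1] with its exact exponent. Discarding those made during sleep weights each agent by how often it wakes.

We have not tried to optimize the constant $Rn^R$. Sharper values for particular graphs would give better bounds on the transient phase.
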